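\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=\textup{(\arabic*)},leftmargin=*}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal control of exponentially stable bilinear systems:\\ thresholds for uniqueness on every horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

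\begin{document}
\maketitle

\begin{abstract}
We consider tracking problems for a bilinear evolution equation with an exponentially stable semigroup, a bounded control operator and an $L^2$--$L^1$ control cost. El Mezegueldy and Dardour proved uniqueness of the optimal control on every horizon for zero targets and a positive $L^1$ weight, above a threshold exponential in the data. We remove both restrictions and obtain an explicit threshold that grows at most quadratically with the initial state and the targets, the running target being measured by its mean square. Without control bounds, this threshold is optimal up to an absolute factor, in the worst case over all systems and data of given size. When the running target dominates the other data, it is exact: uniqueness is guaranteed if and only if compensating the decay of the semigroup costs at least as much, per unit time, as ignoring the target. We also show that exponential stability cannot be dropped.
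\end{abstract}

\section{Introduction}\label{sec:intro}

A multiplicative control can turn a decaying system into a growing one. An optimizer may therefore face two very different strategies: to let the state die out, or to amplify it and hold it near a target. When they are equally expensive, the optimal control is not unique. This paper determines how large the control weights must be to exclude such ties on all time intervals at once.

The state $y_u$ solves
\begin{equation}\label{eq:state}
y'(t)=Ay(t)+u(t)By(t),\quad t\in(0,T),\qquad y(0)=y_0,
\end{equation}
in a Hilbert space $H$. Here $B$ is bounded, and $A$ generates a $C_0$-semigroup with $\norm{S(t)}\le Me^{-\lambda t}$, $\lambda>0$. For weights $\alpha>0$ and $\beta\ge0$, the cost is
\begin{equation}\label{eq:cost}
J(u)=\frac{\gamma_1}{2}\norm{y_u(T)-y_T}^2+\frac{\gamma_2}{2}\int_0^T\norm{y_u-y_d}^2\dd t+\frac\alpha2\norm{u}_{L^2}^2+\beta\norm{u}_{L^1}.
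\end{equation}
With $\Uad$ the set of $u\in L^2(0,T)$ taking values in a closed interval that contains $0$, the problem is
\[
(\mathrm P_\beta)\qquad\min_{u\in\Uad}J(u).
\]

Early uniqueness theorems for distributed bilinear systems impose a smallness condition that involves the horizon \citep{BL,AB}. The closest result to ours is Theorem~6.5 of \citet{ED}. It gives uniqueness for every $T$, with no restriction on the control bounds, if $y_T=0$, $y_d=0$, $\beta>0$ and $\alpha$ exceeds a threshold that grows exponentially in $\norm{y_0}^2/\beta$. For $\beta=0$ their argument needs control bounds smaller than $\lambda/(M\norm B)$. They show by an example that uniqueness can fail for a nonzero target, and they ask for sharper constants.

There are also local results on long horizons. \citet{BKP} analyse infinite-horizon bilinear stabilization with a quadratic cost for initial states near the origin. For \eqref{eq:state} with zero targets, a small initial state is equivalent to large weights, so their work already suggests that the $L^1$ term is dispensable in that case. Combining an a priori bound with local strict convexity is a standard method, used for instance by \citet{TZZ} for the Burgers equation with small data. In the opposite direction, \citet{Pighin} constructs semilinear tracking problems with two global minimizers. \citet{CH} show that this happens for every non-affine, weakly continuous control-to-state map between Hilbert spaces, for a suitable desired state and desired control. We know of no earlier matching upper and lower bounds on the weights needed for uniqueness in $(\mathrm P_\beta)$.

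Our first and main result covers arbitrary targets and all $\beta\ge0$. Let $r=M\norm{y_0}$ and $w_*=\lambda/(M\norm B)$. Let $d_1$ bound $\norm{y_T}$, and let $d_2$ bound the root mean square of $y_d$ as in \eqref{eq:class} below. Theorem~\ref{thm:main} gives a unique optimal control, for every horizon and all control bounds, if
\begin{equation}\label{eq:intro}
\alpha w_*^2+2\beta w_*\ \ge\ \max\biggl\{\gamma_2d_2^2,\ \ 30\Bigl(\frac{\lambda\gamma_1(r+d_1)^2}{1+\ln(1+d_1/r)}+\gamma_2r(r+d_2)\Bigr)\biggr\}.
\end{equation}
The difficulty is that $J(0)$ now grows with $T$, so the bound $\beta\norm{\bar u}_{L^1}\le J(0)$ of \citet{ED} is no longer uniform. We instead estimate how long a control of given cost can keep the state large. For zero targets, Theorem~\ref{thm:zero} gives smaller constants, and its hypothesis is implied by theirs for all values of the parameters.

Second, we show that \eqref{eq:intro} is sharp in the worst case over all problems with the same constants. Without control bounds, its right-hand side is optimal up to an absolute factor, logarithm included. If the first entry of the maximum is the larger one and amplitudes above $w_*$ are admissible, the condition is both necessary and sufficient. For a purely terminal cost without control bounds, we find the asymptotically exact condition as $d_1/r\to\infty$. Third, if the semigroup is not exponentially stable, then for $B=I$, $\beta=0$ and unconstrained controls no value of $\alpha$ works for all horizons and all data in the unit ball.

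Section~\ref{sec:setting} fixes the notation and collects estimates for the state. Section~\ref{sec:bound} proves the a priori bound, Section~\ref{sec:unique} the uniqueness theorems, and Section~\ref{sec:sharp} their converses. Section~\ref{sec:heat} applies them to a heat equation.

\section{Setting and preliminaries}\label{sec:setting}

Throughout, $H$ is a real Hilbert space, $\gamma_1,\gamma_2\ge0$, $\gamma_1+\gamma_2>0$, $\alpha>0$ and $\beta\ge0$. We set $\Uad:=\{u\in L^2(0,T)\colon a\le u\le b\}$ with $-\infty\le a\le0\le b\le\infty$, and $\rho:=\max\{-a,b\}$. Except in Proposition~\ref{prop:stable}, there are constants $M\ge1$, $\lambda,\kappa,r>0$ and $d_1,d_2\ge0$ such that
\begin{equation}\label{eq:class}
\begin{gathered}
\norm{S(t)}\le Me^{-\lambda t}\quad(t\ge0),\qquad M\norm B\le\kappa,\qquad M\norm{y_0}\le r,\\
\norm{y_T}\le d_1,\qquad\int_0^t\norm{y_d}^2\dd s\le d_2^2\max\{t,1/\lambda\}\quad(0\le t\le T).
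\end{gathered}
\end{equation}
Every $y_d\in L^2(0,T;H)$ satisfies the last condition for some $d_2$. For a target in $L^\infty(0,\infty;H)+L^2(0,\infty;H)$, one value of $d_2$ serves for all $T$. We define
\begin{equation}\label{eq:constants}
\begin{gathered}
w_*:=\frac\lambda\kappa,\qquad q:=\alpha w_*^2+2\beta w_*,\qquad R:=r+d_1,\qquad L:=1+\ln\frac Rr,\\
\Lambda_1:=\frac{\lambda\gamma_1R^2}{L},\qquad\Lambda_2:=\gamma_2r(r+d_2),\qquad\Lambda:=\Lambda_1+\Lambda_2,\\
\Lambda_0:=\lambda\gamma_1rR+\Lambda_2,\qquad\Gamma:=r^2\max\{2\lambda\gamma_1,\gamma_2\}.
\end{gathered}
\end{equation}
Since $1\le L\le R/r$, we have $0<\Lambda_0\le\Lambda$. No amplitude below $w_*$ can compensate the decay of the semigroup, and $q/2$ is the cost of holding the amplitude $w_*$ for one unit of time.

Replace $t$, $u$, $A$, $B$ and $J$ by $\lambda t$, $u/w_*$, $A/\lambda$, $B/\kappa$ and $\lambda J$. The new problem has $\lambda=\kappa=1$ and weights $\lambda\gamma_1$, $\gamma_2$, $\alpha w_*^2$, $\beta w_*$. The constants in \eqref{eq:constants}, other than $w_*$, are unchanged. \emph{Theorems and corollaries are stated in the original units; in lemmas, propositions and proofs we take $\lambda=\kappa=1$.} Then $q=\alpha+2\beta$, and we write
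\[
J=\Psi+\frac q2E,\qquad E(u):=\frac{\alpha\norm u_{L^2}^2+2\beta\norm u_{L^1}}{q},\qquad K:=\{u\in\Uad\colon E(u)\le1\},
\]
where $\Psi$ is the sum of the two tracking terms. The set $K$ is closed, bounded and convex.

By \citet[Theorems~2.5 and~3.6]{BMS}, equation \eqref{eq:state} has a unique mild solution for each $u\in L^1(0,T)$, and weak convergence of controls in $L^1(0,T)$ implies convergence of the states in $C([0,T];H)$. Hence $\Psi$ is weakly sequentially continuous on $L^2(0,T)$, and the direct method shows that $J$ attains its minimum on $\Uad$ and on $K$.

The state and its derivatives are estimated through the classical Dyson series. For $u,v\in L^2(0,T)$ we put $U(t):=\int_0^t\abs u\dd s$ and $V(t):=\int_0^t\abs v\dd s$.

\begin{lemma}\label{lem:state}
The map $s\mapsto y_{u+sv}$ is analytic from $\R$ into $C([0,T];H)$, and for $k\ge0$
\[
\bigl\|\partial_s^ky_{u+sv}(t)|_{s=0}\bigr\|\le re^{U(t)-t}V(t)^k,\qquad
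\norm{y_u(t)-S(t)y_0}\le re^{-t}\bigl(e^{U(t)}-1\bigr).
\]
\end{lemma}

\begin{proof}
Iteration of the variation of constants formula gives
\begin{equation}\label{eq:dyson}
y_u(t)=S(t)y_0+\sum_{n\ge1}\int_{0<t_1<\dots<t_n<t}S(t-t_n)BS(t_n-t_{n-1})\cdots BS(t_1)y_0\prod_{i=1}^nu(t_i)\dd t_i .
\end{equation}
The kernel of the $n$th term has norm at most $M^{n+1}\norm B^n\norm{y_0}e^{-t}\le re^{-t}$, so this term is bounded by $re^{-t}U(t)^n/n!$. Substituting $u+sv$ for $u$ gives a power series in $s$ that is majorized, coefficient by coefficient, by $re^{-t}e^{U(t)+sV(t)}$.
\end{proof}

Let $D(t):=\norm{y_d(t)}$, extended by zero for $t>T$. Suppose that $e^{U(t)-t}\le m(t)$ on $[0,T]$. Differentiating $\Psi(u+sv)$, and discarding the squares of first derivatives in $\Psi''$, we obtain
\begin{equation}\label{eq:deriv}
\begin{gathered}
\abs{\Psi'(u)v}\le I_1,\qquad\Psi''(u)[v,v]\ge-I_2,\\
I_k:=\gamma_1\bigl(rm(T)+d_1\bigr)rm(T)V(T)^k+\gamma_2\int_0^T(rm+D)\,rm\,V^k\dd t.
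\end{gathered}
\end{equation}
We also use $V(t)^2\le t\norm v_{L^2}^2$ and
\begin{equation}\label{eq:gain}
\tfrac12\norm x^2-\tfrac12\norm{x+z}^2\le\min\bigl\{\tfrac12\norm x^2,\ \norm x\norm z\bigr\},\qquad x,z\in H.
\end{equation}

Against decreasing weights, $D$ behaves almost like the constant $d_2$. This is a form of Hardy's lemma.

\begin{lemma}\label{lem:hardy}
Let $k\colon[0,\infty)\to[0,\infty)$ be nonincreasing and integrable. Then $\int_0^\infty kD\le d_2\bigl(\frac14k(0)+\int_0^\infty k\bigr)$. If $k$ is constant on $[0,1]$, then also $\int_0^\infty kD^2\le d_2^2\int_0^\infty k$.
\end{lemma}

\begin{proof}
We have $\int_0^tD\le d_2\max\{t,\sqrt t\}\le d_2(t+\frac14)$ for $t\ge0$, and $\int_0^tD^2\le d_2^2t$ for $t\ge1$. Apply these bounds on the intervals $\{k>s\}$ and integrate over $s\in(0,k(0))$.
\end{proof}

\section{A bound on the control cost}\label{sec:bound}

In this section we show that every control that does as well as $u=0$ lies in $K$. The starting point is that a control can sustain the state for a time at most $E(u)$. Let $\psi(x):=\max\{x,x/2\}$.

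\begin{lemma}\label{lem:envelope}
For $u\in L^2(0,T)$ and $t\in[0,T]$, we have $U(t)-t\le\psi(E(u)-t)$.
\end{lemma}

\begin{proof}
For $t>0$, the Cauchy--Schwarz inequality gives
\[
qE(u)\ge\alpha U(t)^2/t+2\beta U(t)\ge q\min\{U(t),U(t)^2/t\}.
\]
Hence $U(t)\le E(u)$ or $U(t)\le\sqrt{E(u)t}\le(E(u)+t)/2$.
\end{proof}

The next estimate compares what a control gains with what it costs. It includes the borderline case $q=\gamma_2d_2^2$, in which the two can agree to leading order.

\begin{proposition}\label{prop:bound}
Assume that $q\ge14\Lambda$, and that $q\ge\gamma_2d_2^2$ or $\rho\le1$. Then $J(u)>J(0)$ for every $u\in\Uad$ with $E(u)\ge1$.
\end{proposition}

\begin{proof}
Write $E:=E(u)$, $y:=y_u$ and $G:=\Psi(0)-\Psi(u)$. We must prove $G<qE/2$. We have $G=G_1+G_2+G_3$, where $G_1$ is the difference of the terminal costs and
\[
G_2:=\gamma_2\int_0^T\Bigl(\tfrac12\norm{S(t)y_0}^2-\ip{S(t)y_0}{y_d}\Bigr)\dd t,\qquad
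G_3:=\gamma_2\int_0^T\Bigl(\ip y{y_d}-\tfrac12\norm y^2\Bigr)\dd t.
\]
Lemma~\ref{lem:hardy} gives $G_2\le\gamma_2(\frac14r^2+\frac54rd_2)\le\frac54\Lambda_2$.

\emph{Step 1: the terminal cost.} Let $\xi:=\max\{1,E-T\}$, so that $1\le\xi\le E$. By \eqref{eq:gain} and Lemmas~\ref{lem:state} and~\ref{lem:envelope}, $G_1\le\gamma_1\min\{R^2/2,Rre^\xi\}$. If $\xi\le L$, then $e^\xi\le\xi e^L/L=e\xi R/(rL)$, because $e^x/x$ increases on $[1,\infty)$. If $\xi>L$, then $R^2\le\xi R^2/L$. In both cases
\[
G_1\le e\Lambda_1\xi.
\]

\emph{Step 2: the running cost.} Put $\eta(t):=re^E$ for $t\le1$ and $\eta(t):=re^{\psi(E-t)}$ for $t>1$. This function is nonincreasing and $\norm y\le\eta$. With $T':=\max\{T,1\}$, we claim that
\begin{equation}\label{eq:G3}
G_3\le\gamma_2\int_0^{T'}\min\bigl\{\tfrac12d_2^2,\ d_2\eta\bigr\}\dd t.
\end{equation}
This is clear if $d_2=0$. Otherwise let $\theta:=\min\{1,\eta/d_2\}$. Young's inequality gives
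\[
\ip y{y_d}-\tfrac12\norm y^2\le\frac\theta2D^2+\frac{1-\theta}{2\theta}\eta^2.
\]
The right-hand side is nonnegative, so we may integrate it over $[0,T']$. Lemma~\ref{lem:hardy} with $k=\theta\mathbf 1_{[0,T']}$ then allows us to replace $D^2$ by $d_2^2$. The resulting integrand equals $d_2^2/2$ where $\eta\ge d_2$, and $d_2\eta-\eta^2/2$ elsewhere. This proves \eqref{eq:G3}. Below we use that $\int_{-\infty}^xe^{\psi(s)}\dd s=e^x+1$ for $x\ge0$.

\emph{Step 3: the case $E\le2$.} By \eqref{eq:G3}, $G_2+G_3\le\Lambda_2(e^E+e^{E-1}+\frac94)$. The bracket is convex in $E$ and smaller than $7E$ at $E=1$ and $E=2$. Hence $G<7\Lambda E\le qE/2$.

\emph{Step 4: the case $E>2$ and $q\ge\gamma_2d_2^2$.} Let $\tau:=\min\{T',E-1\}$. In \eqref{eq:G3} use the first entry of the minimum on $[0,\tau]$. Use the second on the remaining interval, which is empty or contained in $[E-1,\infty)$. This gives $G_3\le q\tau/2+(e+1)\Lambda_2$. Moreover $E-\tau=\max\{1,E-T'\}$, and $T'\le T+1$ implies $\xi\le2(E-\tau)$. Therefore
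\[
G\le\frac q2\tau+\Bigl(2e\Lambda_1+\bigl(e+\tfrac94\bigr)\Lambda_2\Bigr)(E-\tau)\le\frac q2\tau+6\Lambda(E-\tau)<\frac q2E.
\]

\emph{Step 5: the case $\rho\le1$.} Now $U(t)\le t$, so $\norm{y(t)}\le r\min\{1,e^{(E-t)/2}\}$. Lemma~\ref{lem:hardy} yields $G_3\le\gamma_2\int_0^T\norm yD\dd t\le\Lambda_2(E+\frac94)$. Thus $G\le e\Lambda_1E+\Lambda_2(E+\frac72)<7\Lambda E\le qE/2$.
\end{proof}

\section{Uniqueness for every horizon}\label{sec:unique}

It remains to study $J$ on $K$. There the state decays at a fixed rate, and all estimates are independent of $T$. Let
\[
m(t):=e^{1-t/2},\qquad W(t):=\Lambda_0(t+e)m(t).
\]
The function $W$ decreases on $[0,\infty)$, so $W\le e^2\Lambda_0<\frac{15}2\Lambda_0$.

\begin{lemma}\label{lem:local}
For $u\in K$ and $v\in L^2(0,T)$,
\[
\Psi(0)-\Psi(u)\le7\Lambda_0,\qquad\abs{\Psi'(u)v}\le\int_0^TW\abs v\dd t,\qquad\Psi''(u)[v,v]\ge-\tfrac{25}2\Lambda_0\norm v_{L^2}^2.
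\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:envelope} gives $e^{U(t)-t}\le m(t)$. By \eqref{eq:gain} and Lemmas~\ref{lem:state} and~\ref{lem:hardy},
\[
\Psi(0)-\Psi(u)\le e\gamma_1rR+\gamma_2\int_0^T(re^{-t}+D)rm\dd t\le e\gamma_1rR+e\gamma_2r\bigl(\tfrac23r+\tfrac94d_2\bigr)\le7\Lambda_0.
\]

By Fubini's theorem, the quantity $I_1$ in \eqref{eq:deriv} satisfies
\[
I_1\le\int_0^T\abs{v(s)}\Bigl(e\gamma_1rR\,m(s)+\gamma_2r\int_s^\infty(rm^2+Dm)\dd t\Bigr)\dd s.
\]
Here $\int_s^\infty m^2=m(s)^2\le em(s)$, and Lemma~\ref{lem:hardy} with $k=\min\{m(s),m\}$ gives $\int_s^\infty Dm\le d_2(s+\frac94)m(s)$. So the bracket is at most $W(s)$.

For $I_2$ we use $tm(t)\le2$, $tm(t)^2\le e$ and $\int_0^\infty tm^2\dd t=e^2$. The function equal to $2$ on $[0,2]$ and to $tm(t)$ afterwards is a nonincreasing majorant of $tm(t)$ with integral $12$. Hence $\int_0^\infty tmD\dd t\le\frac{25}2d_2$ by Lemma~\ref{lem:hardy}, and
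\[
I_2\le\Bigl(\gamma_1r(er+2d_1)+\gamma_2r\bigl(e^2r+\tfrac{25}2d_2\bigr)\Bigr)\norm v_{L^2}^2\le\tfrac{25}2\Lambda_0\norm v_{L^2}^2.\qedhere
\]
\end{proof}

If $q$ is large, then either $\beta$ dominates the first derivative of $\Psi$ or $\alpha$ dominates the negative part of the second.

\begin{proposition}\label{prop:local}
If $q\ge30\Lambda_0$, there is $\bar u\in K$ with $J(u)\ge J(\bar u)+\frac\alpha{12}\norm{u-\bar u}_{L^2}^2$ for all $u\in K$.
\end{proposition}

\begin{proof}
Suppose first that $2\beta\ge15\Lambda_0$. Then $W\le\beta$, and integration of $\Psi'$ along the segment from $0$ to $u\in K$ gives $J(u)\ge J(0)+\frac\alpha2\norm u_{L^2}^2$. We take $\bar u=0$. Otherwise $\alpha>15\Lambda_0$. By Lemma~\ref{lem:local} and the convexity of the $L^1$ norm, $J$ is then strongly convex on $K$ with modulus $\alpha-\frac{25}2\Lambda_0\ge\alpha/6$. We take for $\bar u$ its minimizer on $K$.
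\end{proof}

Together, the two propositions give the main result.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:class}, and let $\alpha>0$ and $\beta\ge0$ satisfy
\begin{equation}\label{eq:main}
\alpha w_*^2+2\beta w_*\ge\max\{\gamma_2d_2^2,\ 30\Lambda\}.
\end{equation}
Then, whatever the horizon and the control bounds:
\begin{enumerate}
\item $(\mathrm P_\beta)$ has exactly one solution $\bar u$;
\item $J(u)\ge J(\bar u)+\frac\alpha{12}\norm{u-\bar u}_{L^2}^2$ for all $u\in\Uad$ with $J(u)\le J(0)$;
\item for a.e.\ $t\in(0,T)$,
\[
\abs{\bar u(t)}\le\frac1\alpha\Bigl(\frac{\Lambda_0}{w_*}(\lambda t+e)e^{1-\lambda t/2}-\beta\Bigr)_+.
\]
\end{enumerate}
If $\rho\le w_*$, the term $\gamma_2d_2^2$ may be omitted from \eqref{eq:main}.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:bound}, every $u\in\Uad$ with $J(u)\le J(0)$ belongs to $K$. Items (1) and (2) therefore follow from Proposition~\ref{prop:local}. For a measurable set $I\subset(0,T)$ and $s\in[0,1]$, the control $\bar u-s\bar u\mathbf 1_I$ is admissible. The right derivative of its cost at $s=0$ is nonnegative, so
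\[
\int_I\bigl(\alpha\bar u^2+\beta\abs{\bar u}\bigr)\dd t\le-\Psi'(\bar u)(\bar u\mathbf 1_I)\le\int_IW\abs{\bar u}\dd t.
\]
Thus $\alpha\abs{\bar u}+\beta\le W$ a.e.\ on $\{\bar u\ne0\}$. Returning to the original units gives (3).
\end{proof}

For $\beta>0$, item (3) shows that the optimal control stops at a time bounded independently of $T$, even if the target persists. When both targets vanish, a more precise comparison with $u=0$ reduces the constants.

\begin{theorem}\label{thm:zero}
Assume \eqref{eq:class} with $y_T=0$ and $y_d=0$. If
\begin{equation}\label{eq:zero}
\max\{\alpha w_*^2,\ 2\beta w_*\}\ge\Gamma=r^2\max\{2\lambda\gamma_1,\gamma_2\},
\end{equation}
then $(\mathrm P_\beta)$ has exactly one solution, whatever the horizon and the control bounds. If $2\beta w_*\ge\Gamma$, this solution is zero.
\end{theorem}

\begin{proof}
Fix $t$, and write $\norm{S(t)y_0}=cre^{-t}$ with $c\in[0,1]$ and $x:=e^{U(t)}-1$. By Lemma~\ref{lem:state}, $\norm{y_u(t)}\ge(c-x)_+re^{-t}$. Moreover
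\[
c^2-(c-x)_+^2\le1-(1-x)_+^2\le2\ln(1+x)=2U(t),
\]
where we used $x-x^2/2\le\ln(1+x)$ for $x\le1$ and $1\le2\ln2$ for $x>1$. By Fubini's theorem,
\[
\Psi(0)-\Psi(u)\le r^2\int_0^T\abs{u(s)}\Bigl(\gamma_1e^{-2T}+\frac{\gamma_2}2\bigl(e^{-2s}-e^{-2T}\bigr)\Bigr)\dd s\le\frac\Gamma2\int_0^Te^{-2s}\abs{u(s)}\dd s.
\]
If $2\beta\ge\Gamma$, this gives $J(u)\ge J(0)+\frac\alpha2\norm u_{L^2}^2$.

Let now $\alpha\ge\Gamma$. If $J(u)\le J(0)$, then $\frac\alpha2\norm u_{L^2}^2\le\frac\Gamma4\norm u_{L^2}$, so $\norm u_{L^2}\le\frac12$. On this ball $U(t)\le\sqrt t/2\le(1+t)/4$. Applying \eqref{eq:deriv} with $d_1=0$, $D=0$ and the majorant $e^{1/4-3t/4}$, we find
\[
-\Psi''(u)[v,v]\le\sqrt e\,r^2\Bigl(\frac{2\gamma_1}{3e}+\frac{4\gamma_2}9\Bigr)\norm v_{L^2}^2\le0.94\,\Gamma\norm v_{L^2}^2.
\]
Hence $J$ is strictly convex on a ball that contains all solutions.
\end{proof}

\begin{remark}\label{rem:compare}
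Take $\kappa=M\norm B$ and $r=M\norm{y_0}$. Put $\Gamma':=r^2(2\lambda\gamma_1+\gamma_2)\ge\Gamma$, $x:=2\beta w_*/\Gamma'$ and $\theta:=e^{1/(2x)}$. With its constants multiplied out, the hypothesis of \citet[Theorem~6.5(2)]{ED} reads
\[
\beta>0,\qquad\alpha w_*^2>\tfrac34\Gamma'\,\theta\,(\theta^3-x)_+.
\]
If $x\ge1$, then \eqref{eq:zero} holds for every $\alpha$. If $x<1$, the right-hand side above exceeds $4\Gamma'$, and it grows like $e^{2/x}$ as $\beta\downarrow0$. So their hypothesis always implies \eqref{eq:zero}.
\end{remark}

\section{Non-uniqueness and sharpness of the thresholds}\label{sec:sharp}

We turn to the converse statements. Fix the constants in \eqref{eq:class}, together with $\gamma_1$, $\gamma_2$, $a$ and $b$. We say that the weights $(\alpha,\beta)$ \emph{force uniqueness} if $(\mathrm P_\beta)$ has exactly one solution for all $T$, $H$, $A$, $B$, $y_0$, $y_T$ and $y_d$ that satisfy \eqref{eq:class}.

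Our examples come from \emph{model problems} $x'=-x+uB_0x$, $x(0)=x_0$, in $\R^n$. They have $\norm{B_0}\le1$, $\norm{x_0}\le r$ and constant targets with $\norm{x_T}\le d_1$ and $\norm{x_d}\le d_2$. We denote their cost by $J^0$. A model problem satisfies \eqref{eq:class} with $M=1$, and the following lemma transfers it to any prescribed $M$.

\begin{lemma}\label{lem:lift}
For every model problem and every $M\ge1$, there is a sequence of problems in $\R^{2n}$ that satisfy \eqref{eq:class} and whose costs converge pointwise to $J^0$. These costs are even if the targets vanish and some orthogonal matrix $Q$ satisfies $QB_0=-B_0Q$ and $Qx_0=x_0$.
\end{lemma}

\begin{proof}
Choose unit vectors $f,g\in\R^2$ with $\ip fg=1/M$. Then $P:=Mfg^\top$ is a projection of norm $M$. On $\R^n\otimes\R^2$ put $\Pi:=I\otimes P$ and
\[
A_j:=-I-j(I-\Pi),\qquad B:=M^{-1}B_0\otimes gf^\top,\qquad y_0:=M^{-1}x_0\otimes g,
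\]
with targets $x_T\otimes f$ and $x_d\otimes f$. The semigroup $S_j(t)=e^{-t}\bigl((1-e^{-jt})\Pi+e^{-jt}I\bigr)$ has norm at most $Me^{-t}$, so \eqref{eq:class} holds. For $t>0$ it tends to $e^{-t}\Pi$ as $j\to\infty$. We have $\Pi y_0=x_0\otimes f$ and $\Pi B(x\otimes f)=B_0x\otimes f$. Dominated convergence in \eqref{eq:dyson} therefore shows that the states converge boundedly to $x_u(t)\otimes f$ for $t>0$, and the costs converge. Under the last hypothesis, $Q\otimes I$ commutes with $A_j$, anticommutes with $B$ and fixes $y_0$. Thus $y_{-u}=(Q\otimes I)y_u$.
\end{proof}

To produce two minimizers without symmetry, we vary the data until a small and a large control tie. \citet{Pighin} uses a continuity argument of this kind with a varying target. We vary the initial state, and the set $\{E=1\}$ separates the competitors.

\begin{lemma}\label{lem:tie}
Let a problem satisfy \eqref{eq:class} and $14\Lambda_0<q$. If $J(u)<J(0)-7\Lambda_0$ for some $u\in\Uad$, then for some $s\in[0,1]$ the problem with initial state $sy_0$ has at least two solutions.
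\end{lemma}

\begin{proof}
Let $J_s=\Psi_s+\frac q2E$ be the cost for the initial state $sy_0$, whose states are $sy_u$. Lemma~\ref{lem:local} gives $J_s\ge J_s(0)-7\Lambda_0+\frac q2E$ on $K$. Hence no minimizer of $J_s$ has $E=1$, and all minimizers of $J_1$ have $E>1$. Let $Z_-$ and $Z_+$ be the sets of $s\in[0,1]$ for which some minimizer has $E\le1$ and $E\ge1$, respectively. They cover $[0,1]$, with $0\in Z_-$ and $1\in Z_+$.

Both sets are closed. Indeed, let $s_n\to s$ and let $u_n$ minimize $J_{s_n}$. The $u_n$ are bounded in $L^2(0,T)$, so a subsequence converges weakly to some $\bar u\in\Uad$, and $\Psi_{s_n}(u_n)\to\Psi_s(\bar u)$. For every $v\in\Uad$,
\[
\Psi_s(\bar u)+\frac q2\limsup_nE(u_n)\le\lim_nJ_{s_n}(v)=J_s(v).
\]
Since $E$ is weakly lower semicontinuous, $\bar u$ minimizes $J_s$, and the choice $v=\bar u$ gives $E(u_n)\to E(\bar u)$.

As $[0,1]$ is connected, some $s$ lies in $Z_-\cap Z_+$. The two corresponding minimizers differ because neither has $E=1$.
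\end{proof}

We can now prove two necessary conditions.

\begin{theorem}\label{thm:necessary}
Suppose that $(\alpha,\beta)$ force uniqueness.
\begin{enumerate}
\item If $\rho>w_*$, then $q\ge\gamma_2d_2^2$.
\item If $-a=b\ge w_*$, then $q\ge\Gamma/50$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Assume $q<\gamma_2d_2^2$. Changing the signs of $u$ and $B$ if necessary, we may fix an admissible value $w>1$. For $0<\varepsilon<\min\{r,d_2\}$, let $\Lambda_0'$ be the constant $\Lambda_0$ with $r$ replaced by $\varepsilon$. Fix $\varepsilon$ so small that $14\Lambda_0'<q$.

Consider the scalar model problem with $B_0=1$, $x_0=\varepsilon$, $x_d=d_2$ and $x_T=0$. Let $u=w$ until the state reaches $d_2$, and $u=1$ afterwards, so that the state stays at $d_2$. As $T\to\infty$,
\[
J^0(u)=\tfrac12qT+O(1),\qquad J^0(0)=\tfrac12\gamma_2d_2^2T+O(1).
\]
Thus $J^0(u)<J^0(0)-7\Lambda_0'$ for some $T$. Lemmas~\ref{lem:lift} and~\ref{lem:tie}, used with $\varepsilon$ in place of $r$, give a problem that satisfies \eqref{eq:class} and has two solutions.

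(2) Assume $q<\Gamma/50$. Take zero targets and
\[
B_0=\begin{pmatrix}0&-1\\1/2&0\end{pmatrix},\qquad x_0=\begin{pmatrix}r\\0\end{pmatrix},\qquad Q=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
\]
With $\phi(t):=2^{-1/2}\int_0^tu\dd s$, the state is $re^{-t}(\cos\phi,2^{-1/2}\sin\phi)$. Its squared norm is $r^2e^{-2t}(1-\frac12\sin^2\phi)$, so no control increases either tracking term. Let $u=\mathbf 1_{[0,1/2]}$, whose control cost is $q/4$, and let
\[
c:=\frac{\sin^2(1/\sqrt8)}{8e}>\frac1{200}.
\]
For $T=\frac12$, this control lowers the terminal cost by $2c\gamma_1r^2$. As $T\to\infty$, the amount by which it lowers the running cost has a limit of at least $c\gamma_2r^2$. Since $q/4<c\Gamma$, we have $J^0(u)<J^0(0)$ for some $T$. Lemma~\ref{lem:lift} gives an even cost that is not minimized at $0$. Its minimizers come in pairs $\pm\bar u$.
\end{proof}

Item (2) shows that Theorem~\ref{thm:zero} is optimal up to an absolute factor. Item (1) and Theorem~\ref{thm:main} give an exact criterion.

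\begin{corollary}\label{cor:exact}
Let $\rho>w_*$ and $\gamma_2d_2^2\ge30\Lambda$. The latter holds, for example, if $\gamma_1=0$ and $r\le d_2/31$. Then $(\alpha,\beta)$ force uniqueness if and only if
\[
\frac\alpha2w_*^2+\beta w_*\ge\frac{\gamma_2}2d_2^2.
\]
\end{corollary}

For a distant terminal target, the relevant price is that of amplifying the state. Define
\[
p:=\alpha w_*^2+\beta w_*+w_*\sqrt{\alpha q},\qquad\text{so that}\quad q/2\le p\le2q.
\]
When $\lambda=\kappa=1$, the inequality between the arithmetic and geometric means gives
\begin{equation}\label{eq:p}
\frac\alpha2w^2+\beta\abs w\ge p(\abs w-1)\quad(w\in\R),\qquad\text{with equality at }w=1+\sqrt{q/\alpha}.
\end{equation}

\begin{theorem}\label{thm:terminal}
Let $\Uad=L^2(0,T)$ and $\delta\in(0,1)$. There is $N$, depending only on $\delta$, such that the following hold whenever $d_1\ge Nr$.
\begin{enumerate}
\item If $\gamma_2=0$ and $2p\ge(1+\delta)\Lambda_1$, then $(\alpha,\beta)$ force uniqueness.
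\item If $2p<(1-\delta)\Lambda_1$ and $N\gamma_2w_*\sqrt\alpha\le\lambda\gamma_1\sqrt q$, then they do not. The second condition is automatic when $\gamma_2=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Note that $L\ge\ln N$. Each requirement below that $N$ be large depends only on $\delta$.

(1) We have $q\ge\Lambda_1/4$ and $\Lambda_0=Le^{1-L}\Lambda_1$, so $q\ge30\Lambda_0$ for large $N$. By Proposition~\ref{prop:local}, it suffices to exclude a control with $J(u)\le J(0)$ and $E(u)\ge1$. For such a control put $X:=qE(u)/(2p)\ge\frac14$. By \eqref{eq:p}, $U(T)-T\le X$. Lemma~\ref{lem:state} and \eqref{eq:gain} then give $pX\le\gamma_1\min\{R^2/2,Rre^X\}$, whence
\[
\tfrac14\le X\le\frac L{1+\delta},\qquad Xe^{-X}\le2Le^{1-L}.
\]
On this interval, $Xe^{-X}$ is smallest at an endpoint. For large $L$ both endpoint values exceed $2Le^{1-L}$, a contradiction.

(2) By Theorem~\ref{thm:necessary}(2) we may assume $\gamma_2r^2\le50q$. Put
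\[
\ell:=\Bigl(1-\frac\delta2\Bigr)\frac{\gamma_1d_1^2}{2p},\qquad\varepsilon:=d_1e^{-\ell}.
\]
Then $q\ell\le\gamma_1d_1^2\le8q\ell$. For large $N$ we have $\ell\ge(1+\frac\delta2)(d_1/R)^2L\ge(1+\frac\delta4)L$, and so $\varepsilon\le re^{-\delta L/4}$. Let $\Lambda_0'$ be the constant $\Lambda_0$ with $(r,d_2)$ replaced by $(\varepsilon,0)$. For large $N$,
\[
\Lambda_0'=\gamma_1\varepsilon(\varepsilon+d_1)+\gamma_2\varepsilon^2\le q\bigl(16\ell e^{-\ell}+50e^{-\delta L/2}\bigr)<\frac q{14}.
\]

Consider the scalar model problem with $B_0=1$, $x_0=\varepsilon$, $x_T=d_1$, $x_d=0$ and $T=\ell/(w-1)$, where $w=1+\sqrt{q/\alpha}$. The constant control $w$ reaches $x_T$ exactly. Its control cost is $p\ell=(\frac12-\frac\delta4)\gamma_1d_1^2$, and its running cost is at most $\gamma_2d_1^2/(4(w-1))\le\gamma_1d_1^2/(4N)$. Since $J^0(0)\ge\frac12\gamma_1(d_1-\varepsilon)^2$, we obtain for large $N$
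\[
J^0(0)-J^0(w)\ge\gamma_1d_1^2\Bigl(\frac\delta4-e^{-\ell}-\frac1{4N}\Bigr)\ge\frac{\delta q\ell}8>\frac q2>7\Lambda_0'.
\]
Lemmas~\ref{lem:lift} and~\ref{lem:tie}, used with $(\varepsilon,0)$ in place of $(r,d_2)$, complete the proof.
\end{proof}

These results determine the order of the best threshold for all values of the constants.

\begin{corollary}\label{cor:order}
Let $\Uad=L^2(0,T)$, and let $q_*$ be the infimum of the numbers $q_0>0$ such that all weights with $q\ge q_0$ force uniqueness. There is an absolute constant $c>0$ such that
\[
\max\{\gamma_2d_2^2,\ c\Lambda\}\le q_*\le\max\{\gamma_2d_2^2,\ 30\Lambda\}.
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:main}. Theorem~\ref{thm:necessary} gives $\gamma_2d_2^2\le q_*$, $\gamma_2r^2\le50q_*$ and $\gamma_1r^2\le25q_*$. Hence $\Lambda_2\le(50+\sqrt{50})q_*$. Take $N$ from Theorem~\ref{thm:terminal} with $\delta=\frac12$. If $d_1<Nr$, then $\Lambda_1\le25(N+1)^2q_*$. If $d_1\ge Nr$, each value $q\in(0,\Lambda_1/8)$ is attained by weights with $\alpha$ so small that Theorem~\ref{thm:terminal}(2) applies. In this case $\Lambda_1\le8q_*$.
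\end{proof}

Finally, we show that the stability assumption is needed for a threshold that is uniform over bounded data. We use the reduction to constant controls for $B=I$, as in the examples of \citet{ED}.

\begin{proposition}\label{prop:stable}
Let $S$ be any $C_0$-semigroup on $H$ that is not exponentially stable. Let $B=I$, $\gamma_2=\beta=0$ and $\Uad=L^2(0,T)$. For every $\alpha>0$ and $T>8\alpha/\gamma_1$, there are $y_0$ and $y_T$ of norm at most $1$ for which $(\mathrm P_0)$ has at least two solutions.
\end{proposition}

\begin{proof}
We have $\norm{S(T)}\ge1$, since otherwise $S$ would decay exponentially. Choose $x$ with $\norm x\le1$ and $\norm{S(T)x}=\frac12$. Let $y_T:=2S(T)x$ and $y_0:=2sx$ with $s\in(0,\frac12]$. Then $y_u(T)=e^zy_T$, where $z:=\ln s+\int_0^Tu\dd t$. For given $z$ the constant control is the cheapest, so the solutions correspond to the minimizers of
\[
f_s(z):=\tfrac12(e^z-1)^2+\tfrac\varepsilon2(z-\ln s)^2,\qquad\varepsilon:=\frac\alpha{\gamma_1T}<\frac18.
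\]
The point $z_0:=-\ln4$ is never a minimizer, because $f_s''(z_0)=\varepsilon-\frac18<0$. For $s=\frac12$ all minimizers exceed $z_0$, since $f_s'<0$ on $(-\infty,-\ln2]$. For small $s$ they satisfy $z\le\ln s+\varepsilon^{-1/2}<z_0$, since $f_s(\ln s)\le\frac12$. The minima of $f_s$ over $(-\infty,z_0]$ and over $[z_0,\infty)$ are continuous in $s$. They therefore coincide for some $s$, which gives two minimizers.
\end{proof}

\section{Application to a bilinear heat equation}\label{sec:heat}

Let $H=L^2(0,1)$ and $A=\nu\partial_x^2$ with Dirichlet conditions, so that $M=1$ and $\lambda=\nu\pi^2$. Let $B$ be multiplication by a function with supremum norm $1$. Then $\kappa=1$ and $w_*=\lambda$.

\begin{example}
Let $B=I$, $\gamma_1=0$, $b>\lambda$ and $d>0$. The optimal control is unique for all horizons and all data with $\norm{y_0}\le d/31$ and $\norm{y_d(t)}\le d$ if and only if
\[
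\alpha\nu^2\pi^4+2\beta\nu\pi^2\ge\gamma_2d^2.
\]
Sufficiency is Theorem~\ref{thm:main}. For necessity, take data proportional to $\sin(\pi x)$; the problem then reduces to the scalar one in the proof of Theorem~\ref{thm:necessary}(1). So the heat equation itself attains the worst case in Corollary~\ref{cor:exact}.
\end{example}

\begin{example}
Scenario~C of \citet[Section~8]{ED} has $\nu=0.05$, $y_0=\sin(\pi x)$, $y_d=0$, $\gamma_1=0$, $\gamma_2=1$ and $\beta=0.042$. Their theorem requires $\alpha$ to exceed about $4.6\times10^{10}$. Here $\Gamma=\frac12$, and Theorem~\ref{thm:zero} gives uniqueness for $\alpha\ge2.06$ and every $\beta\ge0$. The value $\alpha=10^{-3}$ used in their computations remains outside this range.
\end{example}

\section{Conclusions}

For exponentially stable bilinear systems with a bounded control operator, uniqueness on every horizon needs neither zero targets nor an $L^1$ term. It is enough that the amplitude $w_*$, which can compensate the decay, be sufficiently expensive. For unconstrained controls, the worst-case price is now known up to an absolute factor, and exactly when the running target dominates.

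The best absolute constant for zero targets remains open, as does the corresponding theory for unbounded control operators. Our lower bounds concern the whole class \eqref{eq:class}, and an individual system may have a much smaller threshold. For some positive systems, for instance, the cost is convex in the control \citep{Colaneri}.

\end{document}
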